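# A Direct Convergence Proof for the Interior Point Method for Dynamic Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Fazlyab, Paternain, Preciado and Ribeiro that a prediction-correction interior point flow asymptotically tracks the solution of a time-varying strongly convex program. The existing proofs pass through auxiliary optimal trajectories and compare their objective values. We compare the state of the flow with the optimum directly, using two tangent inequalities per constraint. The argument takes a few lines, covers feasible and infeasible initial points together, and gives an explicit bound on the tracking error at every time. Two examples in closed form show that the bound is tight.

## I. Introduction

When the objective and constraints of a convex program change with time, its solution is a trajectory, and an algorithm has to follow that trajectory as it moves. Fazlyab, Paternain, Preciado and Ribeiro [1] do this by applying a Newton flow with a prediction term to a logarithmic barrier. The weight $1/c(t)$ of the barrier decays to zero, and a vanishing slack $s(t)$ permits an infeasible start. Their main result [1, Theorem 1] is that the tracking error tends to zero.

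The proof in [1] places two trajectories between the state and the optimum: the minimizer of the barrier, and the solution of the program relaxed by the slack. Each of the three links has its own lemma. One bounds a distance, and the other two bound differences of objective values by means of two dual functions. The journal version [2] contains the simplest proof that we know of. It merges the two value estimates into one lemma, keeps the barrier minimizer, and ends by passing from values to points. Sun and Ren [3] use the same chain of trajectories for a distributed variant.

A separate line of work, on static programs, bounds the distance to the solution by the violation of the Karush-Kuhn-Tucker (KKT) conditions. For strongly convex programs such bounds are due to Mangasarian and De Leone [4]. Gkesoulis et al. [5, eq. (14)] recently used one to analyze a different, first-order flow. Inequality (10) below is a specialization of that estimate to the multipliers supplied by the barrier, and we derive it by the same monotonicity argument. We claim no novelty for the static estimate.

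The contribution of this paper is to show that this one estimate replaces the whole chain in [1], [2]. After fixing the setting (Section II), we give a proof (Section III) that uses (i) no intermediate trajectory, (ii) no dual function or sensitivity bound, and (iii) no passage from objective values to distances. It yields the theorem of [1] together with an explicit error bound (Theorem 1), which we test on two examples (Section IV). From [1] we keep the observation that the gradient of the barrier obeys a linear differential equation, and we rederive it. The statement in [1] presupposes that the flow exists for all time. For completeness we prove this as well (Appendix).

*Notation and Preliminaries.* The Euclidean norm is $\|\cdot\|$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. We write $\nabla f$ and $\nabla^2 f$ for the gradient and Hessian of $f(x,t)$ in $x$, and $\partial_t$ for the partial derivative in $t$. A function is $C^1$ for $t\ge0$ if it has a $C^1$ extension across $t=0$. A differentiable convex function satisfies the tangent inequality $\nabla f(x)^T(y-x)\le f(y)-f(x)$. If $\nabla^2f\succeq mI$, then $(\nabla f(x)-\nabla f(y))^T(x-y)\ge m\|x-y\|^2$.

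## II. Problem Statement

The trajectory to be tracked is

$$
x^\star(t):=\arg\min_{x\in\mathbb R^n}\ f_0(x,t)\quad\text{s.t.}\quad f_i(x,t)\le0,\quad i=1,\dots,p, \tag{1}
$$

for $t\ge0$. We work under the three assumptions of [1].

**Assumption 1.** For $i=0,\dots,p$, the functions $f_i$ and $\nabla f_i$ are $C^1$ in $(x,t)$, and $f_i$ is convex in $x$. There is $m>0$ such that $\nabla^2f_0(x,t)\succeq mI$ for all $x$ and $t$.

**Assumption 2.** For each $t\ge0$, some point $x$ satisfies $f_i(x,t)<0$ for all $i=1,\dots,p$.

Assumption 1 spells out the smoothness that [1] uses to define the flow and to apply the chain rule along it. The point in Assumption 2 may depend on $t$. By strong convexity, (1) has exactly one solution. Since (1) is a differentiable convex program with a strictly feasible point, the KKT theorem [6, Section 5.5.3] provides multipliers $\lambda_i^\star(t)\ge0$ such that

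$$
\nabla f_0(x^\star(t),t)+\sum_{i=1}^p\lambda_i^\star(t)\nabla f_i(x^\star(t),t)=0,\qquad \lambda_i^\star(t)f_i(x^\star(t),t)=0. \tag{2}
$$

If the multipliers are not unique, fix any choice of them.

**Assumption 3.** For every $\alpha>0$ and every $i$, $\lambda_i^\star(t)e^{-\alpha t}\to0$ as $t\to\infty$.

To describe the method, take any initial point $x_0\in\mathbb R^n$, a positive $C^1$ function $c(t)$, and a slack

$$
s(t)=s_0e^{-\alpha t},\qquad \alpha>0,\qquad s_0\ge0,\qquad s_0>\max_{1\le i\le p}f_i(x_0,0). \tag{3}
$$

On the open convex set $\mathcal D(t):=\{x: f_i(x,t)<s(t),\ i=1,\dots,p\}$, define the barrier

$$
\Phi(x,t):=f_0(x,t)-\frac1{c(t)}\sum_{i=1}^p\log\big(s(t)-f_i(x,t)\big). \tag{4}
$$

Each function $-\log(s-f_i)$ is convex in $x$, so $\nabla^2\Phi\succeq mI$. Given a symmetric matrix $P\succeq\sigma I$ with $\sigma>0$, the flow of [1] is

$$
\dot z=-\big[\nabla^2\Phi(z,t)\big]^{-1}\big(P\,\nabla\Phi(z,t)+\partial_t\nabla\Phi(z,t)\big),\qquad z(0)=x_0. \tag{5}
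$$

A solution is a differentiable curve with $z(t)\in\mathcal D(t)$ that satisfies (5). In [1], $\Phi$ and $z$ are written $\tilde\Phi$ and $\tilde{\mathbf z}$.

The rule in [1] takes $s_0=0$ for feasible $x_0$, and $s_0=\max_if_i(x_0,0)+\varepsilon$ with $\varepsilon>0$ otherwise. This satisfies (3) unless $\max_if_i(x_0,0)=0$. In that case the rule puts $\log0$ in (4), so the flow is undefined, while (3) allows any $s_0>0$. Thus (3) accommodates every initial point and includes every case in which the flow of [1] is defined.

## III. Convergence of the Time-Varying Interior Point Method

We first integrate the flow and then compare its state with the optimum.

### A. The Trajectory of the Flow

For a differentiable curve $z(t)\in\mathcal D(t)$ with $z(0)=x_0$, set $g(t):=\nabla\Phi(z(t),t)$. The chain rule gives $\dot g=\nabla^2\Phi\,\dot z+\partial_t\nabla\Phi$. Hence (5) is equivalent to $\dot g=-Pg$, that is, to

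$$
\nabla\Phi(z(t),t)=e^{-Pt}g_0,\qquad g_0:=\nabla\Phi(x_0,0). \tag{6}
$$

The next lemma serves only to justify speaking of "the solution" of (5).

**Lemma 1.** *Under Assumptions 1 and 2, equation (5) has exactly one solution on $[0,\infty)$.*

*Proof.* See the Appendix. ∎

### B. The Tracking Error

The last assertion of the following theorem is [1, Theorem 1].

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $x_0\in\mathbb R^n$ be arbitrary, let $s$ be as in (3), and let $z$ be the solution of (5). Then, for all $t\ge0$,*

$$
\|z(t)-x^\star(t)\|\le\frac{\|g_0\|}{m}e^{-\sigma t}+\sqrt{\frac1m\Big(\frac p{c(t)}+s(t)\sum_{i=1}^p\lambda_i^\star(t)\Big)}. \tag{7}
$$

*In particular, if Assumption 3 holds and $c(t)\to\infty$, then $\|z(t)-x^\star(t)\|\to0$ as $t\to\infty$.*

*Proof.* Fix $t$, omit it from the notation, and set $r:=\|z-x^\star\|$. For each constraint we have $f_i(x^\star)\le0\le s$, $f_i(z)<s$ and $\lambda_i^\star f_i(x^\star)=0$. The tangent inequalities at $z$ and at $x^\star$ therefore give

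$$
\nabla f_i(z)^T(x^\star-z)\le f_i(x^\star)-f_i(z)\le s-f_i(z), \tag{8}
$$

$$
\lambda_i^\star\nabla f_i(x^\star)^T(z-x^\star)\le\lambda_i^\star\big(f_i(z)-f_i(x^\star)\big)\le\lambda_i^\star s. \tag{9}
$$

Now use the strong convexity of $f_0$, substituting for $\nabla f_0(z)$ from the gradient of (4) and for $\nabla f_0(x^\star)$ from (2):

$$
\begin{aligned}
mr^2&\le\big(\nabla f_0(z)-\nabla f_0(x^\star)\big)^T(z-x^\star)\\
&=\nabla\Phi(z)^T(z-x^\star)+\frac1c\sum_{i=1}^p\frac{\nabla f_i(z)^T(x^\star-z)}{s-f_i(z)}+\sum_{i=1}^p\lambda_i^\star\nabla f_i(x^\star)^T(z-x^\star)\\
&\le\|g_0\|e^{-\sigma t}\,r+\frac pc+s\sum_{i=1}^p\lambda_i^\star.
\end{aligned} \tag{10}
$$

The last line bounds the three terms by (6), (8) and (9), respectively.

After division by $m$, this has the form $r^2\le ar+b$ with $a,b\ge0$. Hence $r\le\frac12\big(a+\sqrt{a^2+4b}\big)\le a+\sqrt b$, which is (7). Finally, $s(t)\lambda_i^\star(t)=s_0e^{-\alpha t}\lambda_i^\star(t)\to0$ under Assumption 3, so the right side of (7) tends to zero when $c(t)\to\infty$. ∎

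Two remarks relate the proof to earlier work and record what else it gives.

**Remark 1.** Inequality (8) is a standard property of logarithmic barriers; see [7] for its general form. It takes the place of the duality gap estimate [1, Lemma 4], and (9) takes the place of the perturbation estimate [1, Lemma 3].

Those two lemmas control objective values only, and the barrier minimizer may be infeasible for (1). An infeasible point can have the optimal value and still be far from the optimum, as $x=-1$ is for the problem of minimizing $x^2$ subject to $x\ge1$. The earlier route therefore needs one more argument, for instance two applications of quadratic growth around the solution of the relaxed program. That step does not arise here, because the left side of (10) is already a squared distance.

**Remark 2.** The proof does not require $c$ to be monotone, and it uses the exponential form of $s$ only in its last sentence. Thus (7) holds for every $C^1$ slack $s\ge0$ with $x_0\in\mathcal D(0)$. For the slack (3) and $c(t)=c_0e^{\gamma t}$ with $\gamma>0$, Assumption 3 and (7) give a tracking error of order $O(e^{-\rho t})$ for every $\rho<\min\{\sigma,\gamma/2,\alpha/2\}$, whether or not $x_0$ is feasible.

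## IV. Examples

In both examples $n=1$ and $g_0=0$. By (6), the flow is then found by solving $\nabla\Phi(z,t)=0$.

### A. Feasible Initial Point

Let $f_0=mx^2/2$, let $f_i=x$ for $i=1,\dots,p$, and let $s_0=0$. Then $x^\star=0$ and $\nabla\Phi=mx-p/(cx)$ on $x<0$. Starting from $x_0=-\sqrt{p/(mc(0))}$, the solution is

$$
z(t)=-\sqrt{\frac{p}{m\,c(t)}}.
$$

Hence (7) holds with equality at every time.

### B. Infeasible Initial Point

Let $p=1$, $f_0=(x-1)^2/2$ and $f_1=e^{-\alpha t}x$. Take $x_0=1/2$, $s_0=1$, $c(0)=4$ and $c(t)\to\infty$. Here $m=1$, $x^\star=0$ and $\lambda_1^\star(t)=e^{\alpha t}$, so Assumptions 1 and 2 hold and Assumption 3 fails. Since $\nabla\Phi=x-1+1/(c(1-x))$ on $x<1$, the solution is

$$
z(t)=1-\frac1{\sqrt{c(t)}}.
$$

The tracking error tends to $1$, and so does the right side of (7), which equals $\sqrt{1+1/c(t)}$. The coefficient of the multiplier term in (7) therefore cannot be lowered, and Assumption 3 cannot simply be dropped.

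## V. Conclusions

We proved the tracking theorem of [1] by comparing the gradients of the objective at the state and at the optimum. Their difference splits into the gradient of the barrier, which the flow damps exponentially, and two sums over the constraints, each controlled by a tangent inequality. This gives convergence under the original assumptions, with an explicit error bound that is attained in an example.

## Appendix

### A. Proof of Lemma 1

We solve (6) for each $t$ and apply the implicit function theorem, as in the classical construction of barrier trajectories [8].

Fix $t\ge0$ and put $v:=e^{-Pt}g_0$. The set $\mathcal D(t)$ is nonempty, by Assumption 2 and $s(t)\ge0$. On this set consider $\Psi(x):=\Phi(x,t)-v^Tx$. Since $-\log u\ge-u$ for $u>0$,

$$
\Psi(x)\ge f_0(x,t)+\frac1{c(t)}\sum_{i=1}^p\big(f_i(x,t)-s(t)\big)-v^Tx.
$$

The right side is strongly convex on $\mathbb R^n$, so $\Psi(x)\to\infty$ as $\|x\|\to\infty$. Also $\Psi(x)\to\infty$ as $x$ approaches a boundary point of $\mathcal D(t)$, because $f_0,\dots,f_p$ have finite limits there and some $s-f_i$ tends to zero. Hence $\Psi$ attains its minimum in $\mathcal D(t)$, and by strong convexity the minimizer is its only critical point. So exactly one point $z(t)\in\mathcal D(t)$ satisfies (6). At $t=0$ this point is $x_0$, which lies in $\mathcal D(0)$ by (3).

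The map $(x,\tau)\mapsto\nabla\Phi(x,\tau)-e^{-P\tau}g_0$ is $C^1$ near each point $(z(t),t)$, and its Jacobian in $x$ is the invertible matrix $\nabla^2\Phi$. The implicit function theorem gives a $C^1$ curve of zeros through that point, parametrized by $\tau$ near $t$. By the uniqueness just shown, this curve agrees with $z$ for $\tau\ge0$. Thus $z$ is $C^1$ on $[0,\infty)$. Since (5) and (6) are equivalent for differentiable curves starting at $x_0$, the curve $z$ solves (5) and no other curve does. ∎
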